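\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Sph}{\mathbb S^{n-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal O}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Best}{\operatorname{Best}}

\title{Multiscale Extrapolation for Nonsmooth Stochastic Direct Search:\\
Optimal Complexity for Near Stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
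\maketitle

\begin{abstract}
Palmieri, Rinaldi and Shashaani showed that a stochastic direct search with
random polling and extrapolation reaches an $(r,\eps)$-Goldstein stationary
point of a Lipschitz function on $\R^n$ after
$\cO(\eps^{1-n}\max\{r^{-p},\eps^{-p/(p-1)}\})$ tested points in expectation,
where $p\in(1,2]$. We introduce a multiscale extrapolation step that replaces the
maximum by a polylogarithmic factor. The resulting method also meets a stronger
criterion: it gets within distance $r$ of a point having a Clarke subgradient of
norm at most $\eps$. Let $L$ be the Lipschitz constant, $\Phi$ the initial gap, and
$\ell=1+\log_+(\Phi/(r\eps))/\log(4L/\eps)$. The expected number of iterations is
$\cO(\ell)$. For $n\ge3$ and $\ell\le(L/\eps)^{1/12}$, the expected number of
tested points is $\cO(\ell\,(L/\eps)^{n-1})$, which is $\cO(\eps^{1-n})$
whenever $r$ is polynomial in $\eps$. We prove a matching lower bound for the
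stronger criterion, valid for all randomized algorithms, even with exact
derivatives. For $n\ge3$ and $r$ polynomial in $\eps$, we also determine the
optimal number of noisy samples, $\Theta(\sigma^2r^{-2}\eps^{-n-1})$, at a fixed
noise level $\sigma>0$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Consider the problem
\begin{equation}\label{eq:problem}
  \min_{x\in\R^n}f(x),\qquad n\ge2,
\end{equation}
for a locally Lipschitz function $f$ that may be neither smooth nor convex.
The only available information consists of random estimates $\tilde f(x)$ of its
values. Each request for an estimate is called a \emph{tested point}. We write
$\partial_Cf$ for the Clarke subdifferential \cite{Clarke}, and $B_\rho(x)$ and
$B^\circ_\rho(x)$ for the closed and open Euclidean balls.

A point $x$ is \emph{$(r,\eps)$-Goldstein stationary} if the convex hull of
$\bigcup_{y\in B_r(x)}\partial_Cf(y)$ contains a vector of norm at most $\eps$.
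It is \emph{$(r,\eps)$-near stationary} if the union itself contains one, that is,
\begin{equation}\label{eq:near}
  \dist(0,\partial_Cf(y))\le\eps\quad\text{for some }y\in B_r(x).
\end{equation}
The second property implies the first. Our aim is to determine how many tested
points are needed to achieve \eqref{eq:near}, and to attain that number with a
direct-search method.

\subsection{Related Work}
For nonsmooth objectives, stochastic direct search was first analyzed
asymptotically, through refining subsequences \cite{StoMADS,RVZ}. Expected
complexity bounds were obtained in the smooth case in \cite{Dzahini}. Our
starting point is the DSE method of Palmieri, Rinaldi and Shashaani \cite{PRS},
which polls $\cO(\eps^{1-n})$ uniform directions per iteration and extrapolates
along a successful one. By \cite[Corollaries~5.1 and~5.2]{PRS}, the expected
numbers of iterations and tested points needed for Goldstein stationarity are
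\begin{equation}\label{eq:PRS}
  \cO\bigl(\max\{r^{-p},\eps^{-p/(p-1)}\}\bigr)
  \quad\text{and}\quad
  \cO\bigl(\eps^{1-n}\max\{r^{-p},\eps^{-p/(p-1)}\}\bigr).
\end{equation}

Outside direct search, Goldstein stationarity can be reached at a cost polynomial
in the dimension. Zhang et al.\ \cite{Zhang} gave dimension-free first-order
bounds. Davis et al.\ \cite{Davis} use $\tilde\cO(nr^{-1}\eps^{-2})$ values and
gradients, and Kornowski and Shamir \cite{KS24} use $\cO(nr^{-1}\eps^{-3})$
evaluations of Lipschitz sample functions; see \cite{K26} for a recent
high-dimensional lower bound. Near stationarity is much harder. It is the usual
target for weakly convex problems \cite{DD}, but for general Lipschitz functions
it requires $\exp(\Omega(n))$ queries already at constant $r$ and $\eps$
\cite{KS22}. The accompanying upper bound noted in \cite{KS22} is exhaustive grid
search. We know of no earlier determination of the dependence on $r$ and $\eps$.

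For smooth functions in fixed dimension, one can improve on descent methods by
trapping a stationary point in a shrinking region \cite{Vavasis,BM,HZ}. Random
sampling before local search goes back to Aldous \cite{Aldous}. Ou, Paudice and
Wang \cite[Section~2.2]{OPW} sample a grid and then explore one connected
component of low vertices to obtain a trapping region. At a single scale, our
search and exploration steps follow the same principle. The guarantees in
\cite{Vavasis,BM,HZ,OPW} rely on a Lipschitz gradient.

\subsection{Contributions}
Let $L\ge\eps$ be a Lipschitz constant, let $\Phi=f(x_0)-\inf f$, and put
\begin{equation}\label{eq:ell}
  N:=\frac L\eps,\qquad
  \ell:=1+\frac{\log_+(\Phi/(r\eps))}{\log(4N)},
  \qquad \log_+t:=\log\max\{t,1\}.
\end{equation}
We present a multiscale direct search with extrapolation (MDSE) that improves both
bounds in \eqref{eq:PRS} and reaches the stronger target \eqref{eq:near}. It needs
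$\cO(\ell)$ iterations in expectation. For $n\ge3$ and $\ell\le N^{1/12}$ it
tests at most $C^n\ell N^{n-1}$ points in expectation, with $C$ an absolute
constant (Theorem~\ref{thm:expected} and Corollary~\ref{cor:rate}). If $r$ is
polynomial in $\eps$, the whole computation thus tests as many points, in order,
as one complete poll of DSE. Conversely, for $N\ge144$ and $\Phi\ge60Lr$, every
randomized algorithm needs $\frac1{64}\ell(N/36)^{n-1}$ queries to achieve
\eqref{eq:near} (Theorem~\ref{thm:lower}). We also obtain matching bounds on the
number of raw samples (Corollary~\ref{cor:samples} and Theorem~\ref{thm:noise}).

The main idea is to poll only at the final radius $r$, and to turn each success
into a contraction of the search region by a power of $N$. Before the poll, cheap
random searches make the sublevel sets small in volume at a sequence of scales.
After it, these sets are explored from the finest scale outwards. Each exploration
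either encloses a region or produces the decrease needed to start the next one.
The scales are linked by conical penalties, as in the variational principles of
Ekeland \cite{Ekeland} and Borwein and Preiss \cite{BP}. Our lower bound builds on
the construction of \cite{KS22}, in which a hidden channel leaves a point that is
hard to locate. We narrow the channel to an angle of order $\eps/L$ and nest
independent copies of it.

\subsection{Paper Structure}
Section~\ref{sec:algo} describes the method and Section~\ref{sec:assumptions}
lists the hypotheses and basic estimates. Section~\ref{sec:convergence} proves
correctness and almost-sure convergence. Upper and lower complexity bounds follow
in Sections~\ref{sec:complexity} and~\ref{sec:lower}, and
Section~\ref{sec:conclusions} discusses what remains open. Auxiliary proofs and
the construction of the estimates are in the appendices.

\section{Algorithm: Multiscale Direct Search with Extrapolation}\label{sec:algo}
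Fix $r>0$ and $0<\eps\le L$. A \emph{run} of MDSE has an integer depth $K\ge1$, a
scale ratio $\Lambda\ge4$, and a failure probability $\beta\in(0,1/2]$. The penalty
slope, radii, accuracies and mesh sizes are
\begin{equation}\label{eq:scales}
  \eta:=\frac{\eps}{8K},\qquad \rho_i:=\Lambda^ir,\qquad
  \delta_i:=\frac{\eta\rho_{i-1}}{11},\qquad h_i:=\frac{\delta_i}{L\sqrt n}.
\end{equation}
The sampling parameters are
\begin{equation}\label{eq:budgets}
  \lambda:=\Bigl\lceil\log_2\frac{3K^2}\beta\Bigr\rceil,\qquad
  S:=\bigl\lceil\lambda\,(880K\Lambda N)^{n/2}\bigr\rceil,\qquad
  \kappa:=\frac{\beta}{15nK^2S},
\end{equation}
and the poll size $\bar m$ is the least power of two with $\bar m\ge4(32N)^{n-1}$.

The state consists of a point $x$, a known penalty function $P$, a known open set
$\Omega\ni x$, and a scale index $k$. An iteration builds penalties $P_i$ and
works with
\[
  g_i:=f+P_i,\qquad \tilde g_i:=\tilde f+P_i .
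\]
The set $\Omega$ acts as an extreme barrier \cite{MADS}: outside $\Omega$ we set
$\tilde g_i=+\infty$ without calling the oracle. An estimate has \emph{accuracy
$\delta$ and risk $\kappa$} if its error exceeds $\delta$ with conditional
probability at most $\kappa$. It is \emph{accurate} if the error is in fact at most
$\delta$. In Algorithms~\ref{alg:main} and~\ref{alg:explore}, ``estimate $g_i$''
means a new call with accuracy $\delta_i$ and risk $\kappa$. We call these
estimates \emph{standard}.

Two selection rules are used. Given estimates at $y$ and on a finite set $W$, let
$w$ minimize $\tilde g_i$ over $W$, and set
\[
  \Best_i(y,W):=\begin{cases}
    w,&\tilde g_i(w)\le\tilde g_i(y)-2\delta_i,\\
    y,&\text{otherwise.}
  \end{cases}
\]
Poll points are instead compared in a \emph{tournament}, which is the median
elimination rule of \cite{EMM}. In round $t=1,\dots,\log_2\bar m$, we estimate
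$g_1$ at every surviving point with accuracy
$\alpha_t:=\frac{\eps r}{64}(4/5)^t$ and risk $\kappa_t:=2^{-t}/12$, and keep the
half with the smallest estimates. The last survivor wins. A tournament makes
fewer than $2\bar m$ calls.

\begin{algorithm}[ht]
\caption{MDSE (one run)}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $x_0,r,\eps,L,K,\Lambda,\beta$
\State $(x,P,\Omega,k)\gets(x_0,0,\R^n,K)$
\While{$k\ge1$}
  \State $y_k\gets x$, \ $P_{k+1}\gets P$
  \For{$i=k,k-1,\dots,1$} \Comment{search}
    \State $P_i\gets P_{i+1}+\eta\|\cdot-y_i\|$
    \State Draw a set $W_i$ of $S$ independent uniform points of $B_{2\rho_i}(y_i)$
    \State Estimate $g_i$ on $W_i\cup\{y_i\}$ and set $y_{i-1}\gets\Best_i(y_i,W_i)$
  \EndFor
  \Repeat \Comment{poll}
    \State Draw a batch $d_1,\dots,d_{\bar m}$ of independent uniform points of $\Sph$
    \State $z\gets$ winner of the tournament among the points $y_0+rd_j$
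    \State Estimate $g_1$ at $z$ and $y_0$
    \State The batch \emph{succeeds} if $\tilde g_1(z)\le\tilde g_1(y_0)-13\delta_1$
  \Until{a batch succeeds or $\lambda$ batches have been drawn}
  \State \textbf{if} no batch succeeded \textbf{then return} $y_0$
  \State $i\gets1$ \Comment{extrapolation}
  \While{$\mathrm{Explore}_i(z)$ escapes at a point $v$}
    \State \textbf{if} $i=k$ \textbf{then} abort the run
           \textbf{else} $(z,i)\gets(v,i+1)$
  \EndWhile
  \State Let $(x',U)$ be the pair with which $\mathrm{Explore}_i(z)$ closed
  \State $(x,P,\Omega,k)\gets\bigl(x',\ P_i+\eta\|\cdot-x'\|,\
         \Omega\cap U\cap B^\circ_{\rho_{i-1}}(x'),\ i-1\bigr)$\label{line:update}
\EndWhile
\State \Return $x$
\end{algorithmic}
\end{algorithm}

The exploration uses the mesh $z+h_i\mathbb Z^n$, in which every node has $2n$
neighbors. Let $Q_v$ be the closed axis-parallel cube of side $h_i$ centered at the
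node $v$. An estimated node $v$ is \emph{low} if
$\tilde g_i(v)\le\tilde g_i(z)+3\delta_i$. Low nodes belong to $\Omega$.

\begin{algorithm}[ht]
\caption{$\mathrm{Explore}_i(z)$}\label{alg:explore}
\begin{algorithmic}[1]
\State Estimate $g_i$ at $z$, set $V\gets\emptyset$, and put $z$ in an empty queue
\While{the queue is not empty}
  \State Remove a node $v$ from the queue
  \State \textbf{if} $\|v-y_i\|\ge\rho_i$ \textbf{then} stop and \emph{escape} at $v$
  \State \textbf{if} $|V|=S$ \textbf{then} abort the run
  \State Add $v$ to $V$ and estimate $g_i$ at its neighbors not yet estimated in this call
  \State Append the low ones among them to the queue
\EndWhile
\State \emph{Close} with $x'=\Best_i(z,V)$ and
       $U=\operatorname{int}\bigcup_{v\in V}Q_v$
\end{algorithmic}
\end{algorithm}

\begin{remark}[Deterministic bounds]\label{rem:counts}
The index $k$ decreases at each update, so a run has at most $K$ iterations,
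$K^2$ searches and $\lambda K$ batches. The number of standard estimates is at most
\[
  K\bigl[K(S+1)+2\lambda+K(2nS+1)\bigr]\le5nK^2S .
\]
At index $k$, the penalty $P$ is a sum of at most $2(K-k)$ terms
$\eta\|\cdot-y\|$. Indeed, passing from $k$ to $i-1$ adds $k-i+2\le2(k-i+1)$
terms. Hence every penalty in the run, including each $P_i$, has at most $2K$ terms.
It is therefore nonnegative and $(\eps/4)$-Lipschitz.
\end{remark}

\section{Assumptions and Preliminaries}\label{sec:assumptions}
The next two assumptions are in force through Section~\ref{sec:complexity}.

\begin{assumption}[Objective]\label{ass:f}
The function $f$ is locally Lipschitz, $\Phi=f(x_0)-\inf f$ is finite, and the
restriction of $f$ to $\mathcal L:=\{f\le f(x_0)\}$ is $L$-Lipschitz.
\end{assumption}

For locally Lipschitz $f$, this holds with some $L$ whenever $\mathcal L$ is
bounded. It takes the place of the assumption in \cite{PRS} that the iterates stay
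in a compact set. The method uses $L$, as does the poll size of DSE, but it does
not use $\Phi$.

\begin{assumption}[Estimates]\label{ass:oracle}
For any $y\in\R^n$, $\delta>0$ and $\kappa\in(0,1)$ determined by the history
$\mathcal F$ preceding a call, the oracle can return $\tilde f(y)$ with
\[
  \Pb\bigl(|\tilde f(y)-f(y)|>\delta\mid\mathcal F\bigr)\le\kappa .
\]
The random points and directions are drawn independently of the preceding history.
\end{assumption}

\begin{remark}[Relation to $p$-tail conditions]
In \cite[Assumption~3.3]{PRS}, an estimate at scale $\Delta$ satisfies
$\Pb(|\tilde f-f|\ge\alpha\Delta^p\mid\mathcal F)\le\eps_h\alpha^{-p/(p-1)}$ for
$\alpha\ge\eps_h$. Such an estimator meets Assumption~\ref{ass:oracle} when called
with $\Delta=(\delta/\alpha)^{1/p}$, where
$\alpha=\max\{\eps_h,(\eps_h/\kappa)^{(p-1)/p}\}$. We thus choose the accuracy
separately from the step length. The bounds \eqref{eq:PRS} also require the accuracy
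to be tightened as $\eps$ decreases \cite[Remark~5.2]{PRS}. The sampling cost of our
choices is counted in Corollary~\ref{cor:samples}.
\end{remark}

If the estimates involved are accurate and $y\in\Omega$, then
$y'=\Best_i(y,W)$ satisfies, in both cases of its definition,
\begin{equation}\label{eq:best}
  y'\in\Omega,\qquad g_i(y')\le g_i(y),\qquad
  g_i(y')\le\min_{W\cap\Omega}g_i+4\delta_i ,
\end{equation}
with $\min\emptyset=+\infty$. We also need three elementary lemmas, proved in
Appendix~\ref{app:proofs}. The first two hold conditionally on the history
preceding the step in question.

\begin{lemma}[Volume below the best sample]\label{lem:volume}
With probability at least $1-e^{-\lambda}$,
\begin{equation}\label{eq:volume}
  \vol\Bigl\{w\in\Omega\cap B_{2\rho_i}(y_i):g_i(w)<\min_{W_i\cap\Omega}g_i\Bigr\}
  \le S\,h_i^n .
\end{equation}
\end{lemma}

\begin{lemma}[Tournament]\label{lem:tournament}
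Let $W$ be the set of entrants of a tournament, with $W\cap\Omega\ne\emptyset$.
With probability at least $3/4$, the winner $z$ lies in $\Omega$ and
$g_1(z)\le\min_{W\cap\Omega}g_1+\eps r/8$.
\end{lemma}

\begin{lemma}[Spherical caps]\label{lem:caps}
Let $d$ be uniform on $\Sph$, let $u\in\Sph$, and let $0<t\le1$. Then
\[
  \Pb(\|d-u\|\le t)\ge\tfrac12(t/2)^{n-1},\qquad
  \Pb(\sin\angle(d,u)\le t)\le t^{n-1}.
\]
\end{lemma}

\section{Main Convergence Result}\label{sec:convergence}
We track progress through the following invariant.

\begin{definition}[Admissible triple]
A triple $(x,P,\Omega)$ is \emph{admissible} if $\Omega$ is an open set containing
$x$, the function $P$ is nonnegative and $(\eps/4)$-Lipschitz, and $g:=f+P$ satisfies
\[
  g(x)\le f(x_0),\qquad g\ge g(x)\ \text{ on }\partial\Omega .
\]
\end{definition}

The initial triple $(x_0,0,\R^n)$ is admissible. The first lemma says that the
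barrier does not obstruct descent, and gives a test for near stationarity.

\begin{lemma}\label{lem:barrier}
Let $(x,P,\Omega)$ be admissible and $g=f+P$.
\begin{enumerate}
\item[(i)] If $w\in\Omega$ and $g(w)+2L\|w'-w\|<g(x)$, then $w'\in\Omega$ and
$g(w')\le g(w)+2L\|w'-w\|$.
\item[(ii)] If $g\ge g(x)-\eps r/2$ on $\Omega\cap\partial B_r(x)$, then $x$ is
$(r,\eps)$-near stationary.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $\bar f:=\min\{f,f(x_0)\}$ is $L$-Lipschitz on $\R^n$, because a
segment from $\mathcal L$ to its complement contains a point where $f=f(x_0)$.
Thus $\bar g:=\bar f+P\le g$ is $2L$-Lipschitz. On the segment $[w,w']$ we have
\[
  \bar g\le g(w)+2L\|w'-w\|<g(x)\le f(x_0).
\]
Since $P\ge0$, this forces $\bar f<f(x_0)$, and hence $g=\bar g<g(x)$, on the
segment. So the segment does not meet $\partial\Omega$, and both claims follow.

(ii) Let $O:=\Omega\cap B_r^\circ(x)$ and $\phi:=g+\frac\eps2\|\cdot-x\|$. As
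$\partial O\subseteq\partial\Omega\cup(\Omega\cap\partial B_r(x))$, we have
$\phi\ge\phi(x)$ on $\partial O$. The minimum of $\phi$ over the compact set
$\overline O$ is therefore attained at some $y\in O$. The function $\phi-f$ is
$(3\eps/4)$-Lipschitz, so Fermat's rule and the sum rule give
$0\in\partial_Cf(y)+B_{3\eps/4}(0)$.
\end{proof}

\begin{lemma}[Success of a batch]\label{lem:poll}
Suppose that $(y_0,P_1,\Omega)$ is admissible and $y_0$ is not $(r,\eps)$-near
stationary. Then each batch succeeds with conditional probability at least $1/2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:barrier}(ii), there is $u\in\Sph$ with $y_0+ru\in\Omega$ and
$g_1(y_0+ru)<g_1(y_0)-\eps r/2$. By Lemma~\ref{lem:barrier}(i), every direction
$d$ with $\|d-u\|\le1/(16N)$ satisfies
\[
  y_0+rd\in\Omega,\qquad g_1(y_0+rd)<g_1(y_0)-3\eps r/8 .
\]
These directions have probability at least $\frac12(32N)^{1-n}$, so the batch
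misses them with probability at most $e^{-2}$. If it does not, then by
Lemma~\ref{lem:tournament} the winner satisfies $z\in\Omega$ and
$g_1(z)\le g_1(y_0)-\eps r/4$, except with probability $1/4$. Since
$15\delta_1<\eps r/4$, the batch then succeeds if its two standard estimates are
accurate. Finally, $e^{-2}+1/4+2\kappa<1/2$.
\end{proof}

The next lemma is the core of the analysis. Since $\eta\rho_i=11\delta_{i+1}$, an
escape at scale $i$ supplies exactly the decrease required at scale $i+1$.

\begin{lemma}[Escape or closure]\label{lem:explore}
Suppose that $(y_{i-1},P_i,\Omega)$ is admissible, that \eqref{eq:volume} holds, and
that the estimates in the search and the exploration at scale $i$ are accurate.
Suppose also that
\begin{equation}\label{eq:margin}
  z\in\Omega,\qquad g_i(z)\le g_i(y_{i-1})-11\delta_i .
\end{equation}
Then $\mathrm{Explore}_i(z)$ does not abort. If it escapes at $v$, then
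\begin{equation}\label{eq:escape}
  v\in\Omega,\qquad g_{i+1}(v)\le g_{i+1}(y_i)-\eta\rho_i .
\end{equation}
If it closes, then the triple defined in line~\ref{line:update} of
Algorithm~\ref{alg:main} is admissible.
\end{lemma}

\begin{proof}
Write $g=g_i$, $\delta=\delta_i$ and $y=y_{i-1}$. By the choice of $h_i$, we have
$2L\|w-v\|\le\delta$ for all $w\in Q_v$.

\medskip\noindent\textbf{Step 1: Number of nodes.}
A low node $v$ satisfies $g(v)\le g(z)+5\delta\le g(y)-6\delta$. By
Lemma~\ref{lem:barrier}(i) and \eqref{eq:best}, the cube $Q_v$ lies in $\Omega$, and
\[
  g\le g(y)-5\delta<\min_{W_i\cap\Omega}g\qquad\text{on }Q_v .
\]
If $\|v-y_i\|<\rho_i$, then also $Q_v\subseteq B_{2\rho_i}(y_i)$, because
$\delta/(2L)\le\rho_i$. The cubes have disjoint interiors and volume $h_i^n$. By
\eqref{eq:volume}, there are at most $S$ low nodes with $\|v-y_i\|<\rho_i$. An
abort would require $S+1$ of them.

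\medskip\noindent\textbf{Step 2: Escape.}
An escape node is low and satisfies $\|v-y_i\|\ge\rho_i$. Hence
\[
  g_{i+1}(v)+\eta\rho_i\le g_i(v)\le g_i(y_{i-1})\le g_i(y_i)=g_{i+1}(y_i).
\]

\medskip\noindent\textbf{Step 3: Closure.}
At closure, all neighbors of nodes in $V$ have been estimated, and all low nodes are
in $V$. By \eqref{eq:best}, $g(x')\le g(z)$ and $g(x')\le\min_Vg+4\delta$.
Lemma~\ref{lem:barrier}(i) and \eqref{eq:margin} give, for every mesh node $v$,
\begin{equation}\label{eq:rounding}
  w\in\Omega\cap Q_v,\ \ g(w)<g(z)
  \quad\Longrightarrow\quad v\in\Omega,\ \ g(v)\le g(w)+\delta .
\end{equation}
In that case $g(v)<g(z)+\delta$, so $v$ is low if it has been estimated.

Let $w\in\Omega\cap\partial U$. The nodes whose cubes contain $w$ form a connected
subset of the mesh. Some of them are in $V$ and some are not. Thus $w\in Q_v$ for a
node $v\notin V$ that is adjacent to $V$. This node was estimated and is not low, so
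\eqref{eq:rounding} implies
\begin{equation}\label{eq:wall}
  g(w)\ge g(z)\ge g(x')\qquad\text{for all }w\in\Omega\cap\partial U .
\end{equation}
Next let $w\in\Omega\cap U$, so that $w\in Q_v$ for some $v\in V$. Either
$g(w)\ge g(z)$, or \eqref{eq:rounding} gives $g(w)\ge g(v)-\delta$. In both cases,
\begin{equation}\label{eq:floor}
  g(w)\ge g(x')-5\delta .
\end{equation}

The new region is open and contains $x'$. Its boundary lies in
\[
  \partial\Omega\ \cup\ (\Omega\cap\partial U)\ \cup\
  \bigl(\Omega\cap U\cap\partial B_{\rho_{i-1}}(x')\bigr).
\]
On each of these sets, $g+\eta\|\cdot-x'\|\ge g(x')$. For the first, use
$g\ge g(y)\ge g(x')$. For the second, use \eqref{eq:wall}. For the third, use
\eqref{eq:floor} and $\eta\rho_{i-1}=11\delta$. Finally, $g(x')\le g(y)\le f(x_0)$,
and the conditions on the penalty hold by Remark~\ref{rem:counts}.
\end{proof}

The depth needed for a run to succeed is
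\begin{equation}\label{eq:Kstar}
  K_*:=\min\Bigl\{K\ge1:\Lambda^{K/2}>\frac{8\Phi}{r\eps}\Bigr\}
  \le1+\frac{2\log_+(8\Phi/(r\eps))}{\log\Lambda}.
\end{equation}

\begin{theorem}\label{thm:run}
With probability at least $1-\beta$, a run of MDSE has both of the following
properties.
\begin{enumerate}
\item[(i)] If it returns a point, this point lies in $\mathcal L$ and is
$(r,\eps)$-near stationary.
\item[(ii)] If $K\ge K_*$, it returns a point.
\end{enumerate}
\end{theorem}

\begin{proof}
We say that a \emph{fault} occurs if a standard estimate is inaccurate, if a search
violates \eqref{eq:volume}, or if all $\lambda$ batches of a poll fail under the
hypotheses of Lemma~\ref{lem:poll}. By Remark~\ref{rem:counts} and
Lemmas~\ref{lem:volume} and~\ref{lem:poll}, a fault has probability at most
\[
  5nK^2S\kappa+K^2e^{-\lambda}+K2^{-\lambda}\le\beta .
\]
Assume that there is none, and consider an iteration that starts from an admissible
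triple $(y_k,P_{k+1},\Omega)$. If $(y_i,P_{i+1},\Omega)$ is admissible, then so is
$(y_i,P_i,\Omega)$, since $P_i\ge P_{i+1}$ with equality at $y_i$. By
\eqref{eq:best}, so is $(y_{i-1},P_i,\Omega)$. Thus all these triples are admissible.

If no batch succeeds, then $y_0$ is near stationary, since there is no fault.
Otherwise the success test gives \eqref{eq:margin} for $i=1$. By
Lemma~\ref{lem:explore}, an escape at a scale $i<k$ gives \eqref{eq:margin} at scale
$i+1$. The iteration therefore ends either with an admissible triple or with an
escape at scale $k$. By induction, this describes every iteration.

If the run reaches $k=0$, then $\Omega\subseteq B_r^\circ(x)$, and $x$ is near
stationary by Lemma~\ref{lem:barrier}(ii). The point of an admissible triple always
lies in $\mathcal L$. This proves (i).

After the first iteration we have $\Omega\subseteq B^\circ_{\rho_k}(y_k)$, which
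excludes an escape at scale $k$. In the first iteration, $g_{K+1}=f$ and $y_K=x_0$,
so such an escape implies $\eta\rho_K\le\Phi$ by \eqref{eq:escape}. But
$K\le2^K\le\Lambda^{K/2}$, so for $K\ge K_*$,
\[
  \eta\rho_K=\frac{\eps r\Lambda^K}{8K}\ge\frac{\eps r\Lambda^{K/2}}8>\Phi .
\]
This proves (ii).
\end{proof}

As a by-product we obtain an asymptotic statement that, unlike
\cite[Theorem~4.1]{PRS}, involves no density condition on the directions.

\begin{corollary}[Almost-sure convergence]
For $j=1,2,\dots$, run MDSE from $x_0$ with $r=1/j$, $\eps=L/j$, $K=j$, $\Lambda=4$
and $\beta=2^{-j}$. Almost surely, all but finitely many runs return a point
$x_j\in\mathcal L$, and every limit point of $\{x_j\}$ is Clarke stationary.
\end{corollary}

\begin{proof}
For large $j$ we have $2^j>8\Phi j^2/L$, that is, $K\ge K_*$. By
Theorem~\ref{thm:run} and the Borel--Cantelli lemma, almost surely every
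sufficiently late run returns a $(1/j,L/j)$-near stationary point of $\mathcal L$.
The graph of $\partial_Cf$ is closed, which gives the claim.
\end{proof}

\section{Expected Complexity with Near-Stationarity Stopping}\label{sec:complexity}
Since $K_*$ is unknown, we perform successive runs from $x_0$ with
\begin{equation}\label{eq:doubling}
  K=1,2,4,\dots,\qquad \beta=2^{-n-4}/K .
\end{equation}
The \emph{iterates} are the poll centers $y_0$ and the returned points. As in
\cite{PRS}, we first study a hitting time. Let $T_{r,\eps}$ and $M_{r,\eps}$ be the
numbers of iterations begun and of points tested, with repetitions, up to the first
$(r,\eps)$-near stationary iterate. They dominate the corresponding quantities for
Goldstein stationarity. Below, $C$ denotes an absolute constant whose value may
change from line to line.

\begin{theorem}[Expected complexity]\label{thm:expected}
For all $n\ge2$, $r>0$, $0<\eps\le L$ and $\Lambda\ge4$,
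\[
  \E[T_{r,\eps}]\le6K_*,\qquad
  \E[M_{r,\eps}]\le C^n\Bigl(K_*N^{n-1}
       +K_*^{2+n/2}\log(2K_*)\,(\Lambda N)^{n/2}\Bigr).
\]
\end{theorem}

\begin{proof}
Condition on the history preceding a run of depth $K$, and count the batches that
this run draws before the hitting time. Their centers are not near stationary.

At an admissible triple, such a poll uses at most two batches in expectation, by
Lemma~\ref{lem:poll}. There are at most $K$ polls. By the proof of
Theorem~\ref{thm:run}, a poll at an inadmissible triple occurs only after a fault.
Such polls therefore contribute at most $\beta\lambda K$ batches in expectation.
Under \eqref{eq:doubling} we have $\lambda\le n+7+3\log_2K\le1/\beta$. The expected
number of batches is thus at most $3K$. By Remark~\ref{rem:counts}, the run
contributes in expectation at most
\[
  6K\bar m+5nK^2S\le C^n\Psi(K)
\]
tested points, where $\Psi(K):=KN^{n-1}+K^{2+n/2}\log(2K)(\Lambda N)^{n/2}$.

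Let $K'<2K_*$ be the least power of two with $K'\ge K_*$. By Theorem~\ref{thm:run},
the run of depth $2^jK'$ starts before the hitting time with probability at most
$2^{-(n+4)j}$. Since $2\Psi(K)\le\Psi(2K)\le2^{3+n/2}\Psi(K)$, we obtain
\[
  \E[M_{r,\eps}]\le C^n\Psi(K')\Bigl(1+\sum_{j\ge0}2^{(3+n/2)j-(n+4)j}\Bigr)
  \le3C^n2^{3+n/2}\Psi(K_*).
\]
A run has at most $K$ iterations, so the same sum with $K$ in place of
$C^n\Psi(K)$ gives $\E[T_{r,\eps}]\le3K'\le6K_*$.
\end{proof}

With $\Lambda=4$, and since $n/2\le n-1$, the theorem replaces the maximum in
\eqref{eq:PRS} by a power of $1+\log_+(\Phi/(r\eps))$, for every $n\ge2$ and all
tolerances. For $n\ge3$, the gap between $n/2$ and $n-1$ permits a larger scale ratio.

\begin{corollary}[Sharp tested-point bound]\label{cor:rate}
Let $\Lambda=4N^{1/6}$. Then $\E[T_{r,\eps}]\le72\,\ell$. If moreover $n\ge3$ and
$\ell\le N^{1/12}$, then
\[
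  \E[M_{r,\eps}]\le C^n\,\ell\,(L/\eps)^{n-1}.
\]
\end{corollary}

\begin{proof}
Since $\log\Lambda\ge\max\{\log4,\frac16\log(4N)\}$, inequality \eqref{eq:Kstar}
gives $K_*\le12\ell$. The second term in the bound on $\E[M_{r,\eps}]$ is then at most
\[
  C^n\ell^{\,1+(n+3)/2}N^{7n/12}\le C^n\ell\,N^{(15n+3)/24},
\]
and $(15n+3)/24\le n-1$ for $n\ge3$.
\end{proof}

For fixed $L$ and $\Phi$ and small $\eps$, the condition on $\ell$ covers all
$r\ge\exp(-\eps^{-1/12})$. If $r\ge\eps^c$ for a constant $c$, then $\ell=\cO(1)$
and $\E[M_{r,\eps}]=\cO(\eps^{1-n})$. For example, when $r=\eps$, the best
tested-point bound in \eqref{eq:PRS} is $\cO(\eps^{-1-n})$.

We next give a guarantee for a single output and count raw samples. The proof is in
Appendix~\ref{app:estimates}.

\begin{corollary}[Raw samples]\label{cor:samples}
Fix $n\ge3$ and let $\Lambda=4N^{1/6}$. Suppose that independent unbiased samples of
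$f(y)$ with variance at most $\sigma^2$ are available at every $y$. Stop the scheme
\eqref{eq:doubling} at the first returned point. This point is $(r,\eps)$-near
stationary with probability at least $1-2^{-n-3}$. With median-of-means estimates,
the expected number of samples is
\[
  \cO\Bigl(\ell^{\,5+n/2}\Bigl(\frac L\eps\Bigr)^{n-1}
     \Bigl(1+\frac{\sigma^2}{r^2\eps^2}\Bigr)\Bigr),
\]
where the implied constant depends only on $n$.
\end{corollary}

\begin{remark}[Comparison with methods for Goldstein stationarity]
For fixed $n$, and up to logarithms, our tested-point bound is below the bound
$r^{-1}\eps^{-3}$ of \cite{KS24} when $r\ll\eps^{n-4}$. It is below the first-order
bound $r^{-1}\eps^{-2}$ of \cite{Davis} when $r\ll\eps^{n-3}$. If only Goldstein
stationarity is wanted, those bounds are better for larger $r$ and in high
dimension. Our optimality claims concern \eqref{eq:near}, which those methods do not
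guarantee.
\end{remark}

\section{Lower Complexity Bounds}\label{sec:lower}
An oracle is \emph{local} if its answer at $x$ is the same for any two functions
that agree near $x$. Exact values, subdifferentials and higher derivatives are all
local. In this section $x_0=0$, and $\Phi$ denotes a prescribed upper bound on the
initial gap. We assume that $N\ge144$ and $\Phi\ge60Lr$, and we set
\[
  a:=3\eps,\qquad \tau:=\frac{36}N\le\frac14,\qquad
  \theta:=\frac1{4N}=\frac a{12L}.
\]
For $u\in\Sph$, define the norm
\[
  \|z\|_u:=3a|\langle u,z\rangle|+\tfrac L2\|z-\langle u,z\rangle u\| .
\]
Since $L\ge48a$, we have $3a\|z\|\le\|z\|_u\le L\|z\|$.

\begin{definition}[Bowl]
A \emph{bowl with apex} $c\in B_{1/10}(0)$ is a nonnegative, convex, $2a$-Lipschitz
function $F$ such that $F(x)\ge F(c)+a\|x-c\|$ for all $x$, and $F(x)=2a\|x\|$ for
$\|x\|\ge1/10$.
\end{definition}

The following lemma, proved in Appendix~\ref{app:proofs}, plays the role of the
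one-dimensional hard function in \cite{KS22}.

\begin{lemma}[Hidden apex]\label{lem:apex}
For every integer $M\ge1$, there are $b\in(0,1/10]$ and a random bowl $F$ with apex
$c$ such that any algorithm making $M$ queries to a local oracle for $F$ queries a
point of $B_b(c)$ with probability at most $1/4$.
\end{lemma}

Take bowls $F_1,\dots,F_J$ with apexes $c_j$, unit vectors $u_j$, and a number
$b\in(0,1/10]$. We cut a channel from $c_j$ to $e_j:=c_j+u_j$ and place the next
bowl at its end. Precisely, for $j=J,\dots,1$, define
\begin{equation}\label{eq:psi}
\begin{aligned}
  \psi_j&:=\min\{F_j,G_j\},\qquad
  G_j(x):=F_j(c_j)-a(3+b)+H_j(x-e_j),\\
  H_j(z)&:=\begin{cases}
     \|z\|_{u_J},&j=J,\\
     \max\bigl\{\|z\|_{u_j},\ \theta\psi_{j+1}(z/\theta)+9L\theta\bigr\},&j<J.
  \end{cases}
\end{aligned}
\end{equation}
Put $p_J:=e_J$ and $p_j:=e_j+\theta p_{j+1}$, so that $\|p_j\|\le2$. Finally, let
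\[
  R_j:=B_b(c_j)\cup\{x\ne c_j:\sin\angle(x-c_j,u_j)\le\tau\}.
\]

\begin{lemma}[Nested channels]\label{lem:channels}
For every $j$, the following hold.
\begin{enumerate}
\item[(i)] The function $\psi_j$ is $L$-Lipschitz,
$-4a\le\psi_j(x)\le2a\|x\|+a$ for all $x$, and $\psi_j(x)=2a\|x\|$ for $\|x\|\ge7$.
\item[(ii)] If $x\notin R_j$, then $\psi_j=F_j$ near $x$.
\item[(iii)] If $x\ne p_j$, then $\dist(0,\partial_C\psi_j(x))\ge a/2>\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
We argue by backward induction and drop the index $j$. Write $x-c=su+x_\perp$ with
$x_\perp\perp u$.

(i) Minima and maxima preserve the Lipschitz constant. We have $F\ge0$ and
$G\ge-4a$. By convexity, $F\le a/5$ on $B_{1/10}(0)$, which gives the upper bound.
Since $\|e\|\le1.1$, we also have $G(x)\ge3a\|x\|-6.4a>F(x)$ for $\|x\|\ge7$.

(ii) From $H\ge\|\cdot\|_u$, $|s-1|-1\ge-\|x-c\|$ and $F(x)-F(c)\le2a\|x-c\|$, we get
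\[
  G(x)-F(x)\ge\tfrac L2\|x_\perp\|-5a\|x-c\|-ab .
\]
Outside $R$ we have $\frac L2\|x_\perp\|>6a\|x-c\|$ and $\|x-c\|>b$. Hence
$G(x)>F(x)$.

(iii) Put $z:=x-e$. We use the fact that the Clarke subdifferential of a maximum or
minimum lies in the convex hull of those of the active functions
\cite[Proposition~2.3.12]{Clarke}.

\emph{Case 1: $j<J$ and the second entry attains the maximum in $H(z)$.}
By (i) for $\psi_{j+1}$,
\[
  3a\|z\|\le H(z)\le2a\|z\|+10L\theta .
\]
Thus $H(z)\le30L\theta<3a$, so $G(x)<F(c)$ and $\psi=G$ near $x$.

If $\|z\|\le7\theta$, the second entry is at least $(9L-4a)\theta>\|z\|_u$. Then
$\partial_C\psi(x)=\partial_C\psi_{j+1}(z/\theta)$ with $z/\theta\ne p_{j+1}$, and
the induction hypothesis applies. If $\|z\|>7\theta$, then $H$ agrees near $z$ with
$\max\{\|\cdot\|_u,2a\|\cdot\|+9L\theta\}$. Every subgradient of this function at $z$
has inner product at least $2a$ with $z/\|z\|$.

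\emph{Case 2: otherwise.} Now $H=\|\cdot\|_u$ near $z$. Moreover $z\ne0$, because
$z=0$ falls under Case~1 if $j<J$, and is excluded if $j=J$.

If $x_\perp=0$ and $0\le s<1$, then $G(x)=F(c)-3as-ab<F(x)$. Every element of
$\partial_C\psi(x)$ then has component $-3a$ along $u$.

In the remaining situations $x\ne c$, and we set $d:=(x-c)/\|x-c\|$. Any
$v\in\partial_C\psi(x)$ has the form $(1-\mu)\xi+\mu\zeta$, where $\mu\in[0,1]$,
$\xi\in\partial_CF(x)$, and $\zeta$ is a subgradient of $\|\cdot\|_u$ at $z$. Since
$F$ is a bowl, $\|\xi\|\le2a$ and $\langle\xi,d\rangle\ge a$.

If $x_\perp=0$ and $s\notin[0,1]$, then $\langle\zeta,d\rangle=3a$, and so
$\langle v,d\rangle\ge a$. If $x_\perp\ne0$, put $\nu:=x_\perp/\|x_\perp\|$. Then
$\zeta=3atu+\frac L2\nu$ with $|t|\le1$, and $\langle\nu,d\rangle\ge0$. Hence
\[
  \langle v,d\rangle\ge a(1-4\mu),\qquad \langle v,\nu\rangle\ge24a\mu-2a .
\]
The first bound is at least $a/2$ for $\mu\le1/8$, and the second is at least $a$
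for $\mu\ge1/8$.
\end{proof}

\begin{theorem}[Tested points]\label{thm:lower}
Let $n\ge2$, $L\ge144\eps$ and $\Phi\ge60Lr$. For every randomized algorithm with a
local oracle, there is an $L$-Lipschitz function $f$ with $f(0)-\inf f\le\Phi$ for
which the index of the first $(r,\eps)$-near stationary query has expectation at least
\[
  \frac{\ell}{64}\Bigl(\frac{L}{36\eps}\Bigr)^{n-1}.
\]
\end{theorem}

\begin{proof}
Set
\[
  J:=\Bigl\lfloor\frac{\log(\Phi/(15r\eps))}{\log(4N)}\Bigr\rfloor,\qquad
  M:=\Bigl\lfloor\frac{\tau^{1-n}}4\Bigr\rfloor,\qquad D:=r\theta^{-J}.
\]
Then $J\ge1$, $\ell\le J+3\le4J$, and $M\ge\max\{1,\tau^{1-n}/8\}$. Draw the bowls
$F_j$ from Lemma~\ref{lem:apex} and the $u_j$ uniformly from $\Sph$, all
independently. Let $f(x):=D\psi_1(x/D)$. By Lemma~\ref{lem:channels}(i), $f$ is
$L$-Lipschitz and its initial gap is at most $5aD=15r\eps(4N)^J\le\Phi$.

Define the coordinates $x^{(1)}:=x/D$ and $x^{(j+1)}:=(x^{(j)}-e_j)/\theta$. Call
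$x$ \emph{$j$-revealing} if $x^{(j)}\in R_j$. If $x$ is near stationary, then
$\|x-Dp_1\|\le r$ by Lemma~\ref{lem:channels}(iii). For each $j$ this gives
$\|x^{(j)}-p_j\|\le\theta$, and so $\|x^{(j)}-e_j\|\le3\theta\le\tau$. Since
$e_j-c_j=u_j$, a near stationary point is $j$-revealing for every $j$.

Let $t_0:=1$, and let $t_j$ be the first index $t\ge t_{j-1}$ of a $j$-revealing
query. The first near stationary query has index at least $t_J$. We may assume that
$t_J$ is almost surely finite, as otherwise there is nothing to prove.

Let $f^{[j]}$ be the function obtained in place of $f$ when $\psi_j$ is replaced by
$F_j$ in \eqref{eq:psi}. It does not depend on $u_j$ or on later levels. By
Lemma~\ref{lem:channels}(ii), $f=f^{[j]}$ near any point that is not $j$-revealing.
Every query before $t_j$ fails to be $i$-revealing for some $i\le j$. Therefore
$t_j$ and all answers before $t_j$ are determined by the algorithm's random seed and
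$(F_i,u_i)_{i\le j}$.

Now condition on the seed and on $(F_i,u_i)_{i<j}$. From index $t_{j-1}$ on,
simulate $M$ queries of the algorithm with answers taken from $f^{[j]}$. In the
coordinates $x^{(j)}$, these answers form a local oracle for $F_j$. The simulated
queries thus meet $B_b(c_j)$ with probability at most $1/4$. These queries and $c_j$
are jointly independent of $u_j$. By Lemma~\ref{lem:caps}, they meet the rest of
$R_j$ with probability at most $M\tau^{n-1}\le1/4$.

If neither event occurs, the simulation coincides with the true execution, and
$t_j\ge t_{j-1}+M$. Consequently
\[
  \E[t_J]\ge JM/2\ge\ell\,\tau^{1-n}/64 .
\]
This is an average over $f$, so the bound holds for some fixed $f$.
\end{proof}

Every iterate of MDSE is a tested point, and exact values satisfy
Assumption~\ref{ass:oracle}. Corollary~\ref{cor:rate} and Theorem~\ref{thm:lower}
therefore match, in their common range, up to a factor $C^n$ that is independent of
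$L$, $\Phi$, $r$ and $\eps$. A single channel gives the bound for raw samples.

\begin{theorem}[Raw samples]\label{thm:noise}
Let $n\ge2$, $L\ge144\eps$ and $\Phi\ge60Lr$. Suppose that each sample is a value of
$f$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. Consider an
algorithm that draws at most $M$ samples and outputs an $(r,\eps)$-near stationary
point with probability at least $1/2$, for every $L$-Lipschitz $f$ with
$f(0)-\inf f\le\Phi$. Then
\[
  M\ge10^{-5}\,\frac{\sigma^2}{r^2\eps^2}\Bigl(\frac L{36\eps}\Bigr)^{n-1}.
\]
\end{theorem}

\begin{proof}
In \eqref{eq:psi}, take $J=1$, $F=2a\|\cdot\|$, $c=0$, $b=\tau^{(n-1)/2}/10$, and
$u$ uniform on $\Sph$. Let $D:=8r$ and $f_u(x):=D\psi_1(x/D)$. The initial gap is at
most $5aD\le\Phi$. We have
\[
  F(x)-G_1(x)\le2a\|x\|+a(3+b)-3a\|x-u\| .
\]
The right-hand side is at most $6a$ everywhere, and at most $6ab$ on $B_b(0)$.
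Outside $B_b(0)$, Lemmas~\ref{lem:channels}(ii) and~\ref{lem:caps} show that
$\psi_1(x)\ne F(x)$ with probability at most $\tau^{n-1}$. As $F$ is positively
homogeneous, it follows that, for every $x$,
\[
  \E_u\bigl[(F(x)-f_u(x))^2\bigr]\le36a^2D^2\tau^{n-1}=(144\,r\eps)^2\tau^{n-1}.
\]

Let $\Pb_0$ and $\Pb_u$ be the laws of the execution on $F$ and on $f_u$. If $M$
violates the claimed bound, the chain rule for relative entropy gives
\[
  \E_u\bigl[\mathrm{KL}(\Pb_0\,\|\,\Pb_u)\bigr]
  \le\frac{M(144\,r\eps)^2\tau^{n-1}}{2\sigma^2}\le\frac18 .
\]
By the inequalities of Pinsker and Jensen, the mean total variation distance is at
most $1/4$. A correct output $\hat x$ must satisfy $\|\hat x-Du\|\le r$, which forces
$\hat x\ne0$ and $\sin\angle(\hat x,u)\le1/8$. Under $\Pb_0$ the output is
independent of $u$, so this has probability at most $1/8$. The mean success
probability is thus at most $3/8$, a contradiction.
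\end{proof}

By Markov's inequality, the method of Corollary~\ref{cor:samples} still succeeds with
probability above $1/2$ if it is cut off at four times the bound on its expected
cost. For fixed $n\ge3$, $L$, $\Phi$ and $\sigma>0$, and for
$\eps^c\le r\le\Phi/(60L)$, the optimal sample complexity is therefore
$\Theta(\sigma^2r^{-2}\eps^{-n-1})$ as $\eps\to0$.

\section{Conclusions and Future Directions}\label{sec:conclusions}
A poll of $\cO(\eps^{1-n})$ random directions detects the failure of near
stationarity, and multiscale extrapolation reduces the expected number of such polls
to $\cO(\ell)$. For $n\ge3$, $L\ge144\eps$, $\Phi\ge60Lr$ and
$\ell\le(L/\eps)^{1/12}$, this identifies the expected tested-point complexity of
near stationarity in fixed dimension as
\[
  \Theta\Bigl(\Bigl(\frac L\eps\Bigr)^{n-1}\,
     \frac{\log(\Phi/(r\eps))}{\log(L/\eps)}\Bigr).
\]

For $n=2$, and for radii so small that $\ell>(L/\eps)^{1/12}$, our bounds can still
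differ by a power of $\log(\Phi/(r\eps))$. The exact power of $\ell$ in the sample
complexity is also open. Our constants are large and we report no experiments. It
remains to be seen whether a truncated exploration step is useful in practical
solvers.

\appendix
\section{Proofs of the Auxiliary Results}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
Let $\hat g$ equal $g_i$ on $\Omega$ and $+\infty$ elsewhere. Let $\mu$ be the
uniform distribution on $B_{2\rho_i}(y_i)$, and put
$t_*:=\sup\{t:\mu(\hat g<t)\le\lambda/S\}$, possibly $+\infty$. By continuity of
measure,
\[
  \mu(\hat g<t_*)\le\lambda/S\le\mu(\hat g\le t_*).
\]
Some sample satisfies $\hat g\le t_*$ with probability at least
$1-(1-\lambda/S)^S\ge1-e^{-\lambda}$. In that event, the set in \eqref{eq:volume}
has $\mu$-measure at most $\lambda/S$. The unit ball has volume at most
$(2\pi e/n)^{n/2}\le(5/\sqrt n)^n$, and $L\rho_i/\delta_i=88K\Lambda N$. Therefore
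\[
  \frac\lambda S\,\frac{\vol B_{2\rho_i}(y_i)}{h_i^n}
  \le\frac\lambda S\Bigl(\frac{10L\rho_i}{\delta_i}\Bigr)^n
  =\frac\lambda S(880K\Lambda N)^n\le S .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tournament}]
Give points outside $\Omega$ the true value $+\infty$, and regard their estimates as
accurate. Let $w$ be a best survivor at the start of round $t$. By Markov's
inequality, with probability at least $1-3\kappa_t$, the estimate at $w$ is accurate
and fewer than half of all estimates are inaccurate. In that event, either $w$
survives, or some survivor has an accurate estimate no larger than that of $w$. The
best true value then increases by at most $2\alpha_t$. It remains to note that
$\sum_t3\kappa_t\le1/4$ and $\sum_t2\alpha_t\le\eps r/8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:caps}]
The first inequality is \cite[Lemma~2.3]{Ball}. For the second,
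$\sin^2\angle(d,u)$ has density proportional to $s^{(n-3)/2}(1-s)^{-1/2}$ on $(0,1)$.
The substitution $s=t^2s'$ shows that the integral of this function over $(0,t^2)$
is at most $t^{n-1}$ times its integral over $(0,1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:apex}]
Let $q:=1/(40M^2)$ and $z_0:=0$. For $t=1,\dots,M$, draw $z_t$ uniformly from
$B_{q^t}(z_{t-1})$. For $0\le t\le M$, define
\[
  \phi_t(x):=a\Bigl(2-\frac tM\Bigr)\|x-z_t\|+2a\sum_{i=1}^tq^i,\qquad
  A_t:=B_{4Mq^{t+1}}(z_t).
\]
Set $F:=\max_t\phi_t$, $c:=z_M$ and $b:=4Mq^{M+1}$. The function $F$ is nonnegative,
convex and $2a$-Lipschitz. Since $\|c-z_t\|\le\sum_{i=t+1}^Mq^i$, we have
$F(c)=\phi_M(c)$. Hence $F(x)\ge\phi_M(x)=F(c)+a\|x-c\|$.

Since $1+4Mq\le4M$, the balls are nested:
$B_b(c)=A_M\subseteq\dots\subseteq A_0\subseteq B_{1/10}(0)$. Moreover, for $t<M$,
\[
  \phi_{t+1}(x)-\phi_t(x)\le4aq^{t+1}-\frac aM\|x-z_t\|<0
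  \qquad\text{if }x\notin A_t .
\]
Thus $F=\max_{i\le t}\phi_i$ on the open set $\R^n\setminus A_t$. The case $t=0$
completes the proof that $F$ is a bowl.

Fix the seed of the algorithm, and let $x_1,\dots,x_M$ be its queries. The event that
$x_i\notin A_i$ for all $i<t$ is determined by $z_1,\dots,z_{t-1}$, and on this event
so is $x_t$. The conditional probability that $x_t\in A_t$ is then at most
$(4Mq)^n\le1/(10M)$. With probability at least $9/10$, every $x_t$ therefore avoids
$A_t\supseteq B_b(c)$.
\end{proof}

\section{Construction of the Random Estimates}\label{app:estimates}
We use the classical median-of-means estimator \cite{NY}.

\begin{proposition}\label{prop:mom}
Suppose that independent unbiased samples with variance at most $\sigma^2$ are
available. For $\kappa\le1/2$, an estimate of accuracy $\delta$ and risk $\kappa$ can
be computed from $\cO((1+\sigma^2/\delta^2)\log(1/\kappa))$ samples.
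\end{proposition}

\begin{proof}
By Chebyshev's inequality, the mean of $1+\lceil4\sigma^2/\delta^2\rceil$ samples has
error above $\delta$ with probability at most $1/4$. Take the median of
$s=\lceil8\log(1/\kappa)\rceil$ independent means. Its error exceeds $\delta$ only if
this is so for at least half of the means. By Hoeffding's inequality, that has
probability at most $e^{-s/8}\le\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:samples}]
By Theorem~\ref{thm:run}, some run returns a point almost surely. The first returned
point is incorrect with probability at most $\sum_{j\ge0}2^{-n-4-j}=2^{-n-3}$.

Put $\Gamma:=1+\sigma^2/(r\eps)^2$ and consider a run of depth $K$. By
Proposition~\ref{prop:mom}, a tournament uses
\[
  \cO\Bigl(\sum_{t\ge1}\bar m\,2^{-t}\,(25/16)^t\,t\,\Gamma\Bigr)
  =\cO(N^{n-1}\Gamma)
\]
samples, and there are at most $\lambda K=\cO(K\log(2K))$ tournaments. Since
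$\delta_i\ge\eps r/(88K)$, a standard estimate uses $\cO(K^2\Gamma\log(2KN))$
samples. There are $\cO(K^{2+n/2}\log(2K)N^{7n/12})$ standard estimates. As
$7n/12\le n-5/4$ for $n\ge3$, the run uses $\cO(K^{5+n/2}N^{n-1}\Gamma)$ samples.

Let $K'\le24\ell$ be the least power of two with $K'\ge K_*$. The run of depth
$2^jK'$ is started with probability at most $2^{-(n+4)j}$. Since $n+4>5+n/2$, the
expected total is $\cO((K')^{5+n/2}N^{n-1}\Gamma)$.
\end{proof}

\end{document}
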